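\documentclass{article}
\usepackage{natbib,amsmath,amssymb,amsthm,mathrsfs,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\expec}{\operatorname{\mathbb{E}}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\disc}{\operatorname{disc}}
\newcommand{\Oh}{\operatorname{\mathrm{O}}}
\newcommand{\T}{\intercal}
\newcommand{\eps}{\varepsilon}
\newcommand{\Fc}{\mathscr{F}}
\newcommand{\Xc}{\mathscr{X}}
\newcommand{\Ic}{\mathscr{I}}
\newcommand{\ind}{\mathbf{1}}

\title{The minimax risk of learning infinitely many response functions with one sample and one set of weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
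A regression method that is linear in the responses can treat any number of response functions at once: the inputs are drawn once and the weights are computed once. We determine how well such methods can perform. For every bounded family of responses, the smallest worst-case prediction risk attainable from $n$ independent inputs of unknown distribution is $\Gamma_n^2/n$, up to logarithmic factors and an additive term of order $1/n$. Here $\Gamma_n$ is the largest factorization norm of the family on $n$ points. No condition is placed on the entropy of the family or on the design. The bound is attained by ordinary least squares, with a feature map that depends on the data only through the inputs. The lower bound holds even for one response at a time under a known distribution, so uniformity costs at most logarithmic factors. When the distribution is known, it costs only a constant at every polynomial rate slower than $1/n$. For Vapnik--Chervonenkis classes of sets, the optimal rate is determined by the combinatorial discrepancy.
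\end{abstract}

\section{Introduction}

\paragraph{Context.}
Surrogate models are often needed for a whole family of black box functions. \citet{pps} proposed to fit all of them by ordinary least squares on a common random sample. The fitted values are then weighted sums of the observed responses, and the weights can be reused for every member of the family. These authors asked whether an infinite family can be learnt in this way with uniform accuracy. They showed that the worst-case excess risk exceeds the rate for a single response by at most a logarithmic factor. Their main assumptions are that the family is a Vapnik--Chervonenkis (VC) class and that a feature map with small leverage is given.

This controls the estimation error once suitable features are available. It does not say for which families such features exist, how to find them when the input distribution is unknown, or what total risk can be reached. Nor does it say whether the VC assumption is needed, or whether another method with reusable weights would do better. We answer these questions up to logarithmic factors, for the worst input distribution.

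\paragraph{Framework.}
Let $\Fc$ be a family of real functions on a space $\Xc$, bounded in absolute value by $B$. The family is known, and the black boxes are unknown members of it. The inputs $X_1,\ldots,X_n$ are independent with distribution $P$. We consider all rules of the form
\begin{equation}\label{eq:linear}
 \hat f(x)=\sum_{i=1}^n w_i(x)\,f(X_i),
\end{equation}
whose weights may depend on the inputs but not on $f$. Series estimators, ridge regression, kriging with a given kernel, local polynomials and nearest neighbours are of this form. The prediction risk is $L_f=\int(f-\hat f)^2\,\mathrm dP$.

\paragraph{Minimax rate for an arbitrary family.}
Restricting $\Fc$ to $n$ points gives a matrix with $n$ columns. Let $\Gamma_n$ be the largest factorization norm, also called $\gamma_2$-norm or max-norm, of such a matrix. Our main result, Theorem~\ref{thm:upper}, provides a single rule such that, for every $P$,
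\[
 \expec\Bigl[\sup_{f\in\Fc}L_f\Bigr]\le C\,\frac{\Gamma_n^2}{n}\,(\log n)^8 .
\]
Theorem~\ref{thm:lower} shows that no rule of the form \eqref{eq:linear} can guarantee an expected risk below $(\Gamma_n-B)^2/\{4n(1+\log n)^2\}$, even for one response at a time and even if $P$ is known.

Three consequences deserve mention. First, uniformity requires no VC assumption. Whatever linear rules can guarantee for each response separately, one sample and one set of weights achieve for all responses together, up to logarithmic factors. Second, no leverage condition has to be assumed, because suitable features can be built from the inputs. Third, our rule is ordinary least squares, which is therefore nearly optimal among all linear rules, for every family.

The difficulty is the following. A good factorization is a good feature map, but only on the finite set for which it was computed. It has no values at new points, and it may change completely when points are added. We need an extension that works for all responses, and the family may be too large for a union bound. We obtain it by a sequence of corrections on fresh blocks of inputs. Each correction overfits, but the trace of an ellipsoid containing the resulting errors is halved at every step.

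\paragraph{Related results.}
Linear recovery of a function class from random points is surveyed by \citet{su}. The general theorems of \citet{ku} and \citet{dku} assume that the Kolmogorov widths of the class in $L^2(P)$ are square-summable, and they sample from a density tailored to $P$. For a single fixed $P$, no such theorem holds without square-summability \citep{hnv}. \citet{temlyakov} uses chosen points and widths in the supremum norm, which do not tend to zero for infinite classes of sets. Our results concern the complementary range of risks above $1/n$, with inputs drawn from an arbitrary unknown $P$.

The factorization norm is a familiar measure of complexity for finite matrices \citep{ss,lmss}. It controls prediction on a set of points known in advance, as in \citet{hks}, and \citet{ntu} maintain a factorization of a finite matrix whose rows arrive online. Lower bounds for feature maps fixed beforehand are due to \citet{bes} and \citet{kms}, and our lower bound uses the same kind of spectral argument. We know of no earlier distribution-free upper bound in terms of $\Gamma_n$ that holds simultaneously over an arbitrary family.

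\paragraph{Application to VC classes.}
For a VC class with covering exponent $v>2$, the setting of \citet{pps}, we obtain a total risk of order $n^{-2/v}$ up to logarithms under every design, and the exponent cannot be improved. For classes of sets, the optimal risk is the squared discrepancy divided by $n$, again up to logarithms.

\paragraph{Paper outline.}
Section~\ref{sec:setup} defines the minimax risks and Section~\ref{sec:main} states the main results. Section~\ref{sec:sketch} constructs the feature map and sketches the proof. VC classes are treated in Section~\ref{sec:vc}. The appendices contain the proofs.

\section{Learning multiple response functions with shared weights}\label{sec:setup}

\paragraph{Linear rules and ordinary least squares.}
A \emph{linear rule} is given by \eqref{eq:linear}, where each $w_i(x)$ is a measurable function of $(x,X_1,\ldots,X_n)$. Ordinary least squares with a feature map $h:\Xc\to\reals^d$ has the weights
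\[
 w_i(x)=h(x)^\T\Bigl(\sum_j h(X_j)h(X_j)^\T\Bigr)^{+}h(X_i),
\]
where ${}^+$ denotes the pseudo-inverse. It remains a linear rule if $h$ depends on the inputs, or if only part of the sample is used in the fit.

For a linear rule, $f\mapsto L_f^{1/2}$ is a seminorm. A bound on $\sup_{f\in\Fc}L_f$ therefore extends to the absolutely convex combinations of members of $\Fc$ and, by Fatou's lemma, to their pointwise limits.

\paragraph{Three minimax risks.}
With $w$ ranging over linear rules and $P$ over all distributions on $\Xc$, put
\[
 R_n=\sup_P\inf_w\sup_{f\in\Fc}\expec[L_f],\qquad
 U_n^*=\sup_P\inf_w\expec\Bigl[\sup_{f\in\Fc}L_f\Bigr],\qquad
 U_n=\inf_w\sup_P\expec\Bigl[\sup_{f\in\Fc}L_f\Bigr].
\]
In $R_n$, the distribution is known and the response is fixed before the sample is drawn. In $U_n^*$, the same sample must serve all responses. In $U_n$, the distribution is moreover unknown. Thus $R_n\le U_n^*\le U_n$.

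\paragraph{Two obstructions.}
Uniformity is not entirely free. Let $\Fc$ consist of the indicators of the singletons of $\mathbb N$. Reproducing the observed values and predicting zero elsewhere gives $R_n\le\max_p p(1-p)^n\le1/n$. But if $P$ is uniform on $\lceil 2n/\log n\rceil$ points, some point is missed with probability tending to one, and its indicator is estimated by zero. Hence $U_n^*$ is at least of order $(\log n)/n$.

Next, the features cannot be chosen in advance. Consider the indicators of $(-\infty,t]$ for rational $t$, and let $V$ be a finite-dimensional space of functions. Suppose each indicator is within $1/3$ of $V$ in $L^2(P)$ for all finitely supported $P$. By the minimax theorem and compactness, each is then within $1/3$ of $V$ in the supremum norm. The approximants form an infinite, bounded, $1/3$-separated subset of a finite-dimensional space, which is impossible. So for any fixed feature map, the modelling error exceeds $1/9$ for some $f$ and $P$.

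\section{Convergence rate of the worst-case prediction risk}\label{sec:main}

\subsection{Notation}

For $z=(z_1,\ldots,z_m)\in\Xc^m$, write $f(z)=(f(z_1),\ldots,f(z_m))^\T$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector, the spectral norm of a matrix or the cardinality of a set, and $|\cdot|_F$ is the Frobenius norm. We write $A\preceq A'$ if $A'-A$ is positive semi-definite. Unless stated otherwise, $C$ is a universal constant that may change from line to line.

\subsection{Condition and complexity measure}

\begin{condition}\label{cond}
The family $\Fc$ consists of at most countably many measurable functions, and $B=\sup_{f\in\Fc}\sup_{x\in\Xc}|f(x)|$ is positive and finite.
\end{condition}

Countability serves only to ensure measurability.

\begin{definition}[Factorization norm]\label{def:gamma}
For $z\in\Xc^n$, let $\Gamma(z)$ be the smallest $\gamma\ge0$ for which there are vectors $y_1,\ldots,y_n$ and $(\alpha_f)_{f\in\Fc}$ in a Euclidean space with
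\[
 f(z_i)=\alpha_f^\T y_i,\qquad |y_i|\le1,\qquad|\alpha_f|\le\gamma .
\]
Put $\Gamma_n=\sup_{z\in\Xc^n}\Gamma(z)$.
\end{definition}

Passing to the Gram matrix of the $y_i$, we see that $\Gamma(z)\le\gamma$ if and only if there is a matrix $K\succeq0$ such that
\begin{equation}\label{eq:K}
 \max_iK_{ii}\le1\qquad\text{and}\qquad\forall f\in\Fc,\quad f(z)f(z)^\T\preceq\gamma^2K .
\end{equation}
By compactness, the smallest $\gamma$ exists and equals the supremum of its values over finite subfamilies. The sequence $\Gamma_n$ is nondecreasing, and $B=\Gamma_1\le\Gamma_n\le B\sqrt n$.

\subsection{Main results}

\begin{theorem}[Distribution-free upper bound]\label{thm:upper}
Suppose Condition~\ref{cond} holds, and let $n\ge2$ and $0<\delta\le1/2$. There is a linear rule, depending only on $\Fc$, $n$ and $\delta$, such that for every $P$, with probability at least $1-\delta$,
\[
 \sup_{f\in\Fc}L_f\le C\,\frac{\Gamma_n^2}{n}\,(\log n)^7\log(n/\delta).
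\]
The same bound holds for the expectation, so that $U_n\le C\,\Gamma_n^2(\log n)^8/n$. The rule is ordinary least squares on part of the sample, with a feature map computed from $\Fc$ and the inputs. Its weights satisfy $\sum_iw_i(x)^2\le1$ for all $x$.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
Under Condition~\ref{cond}, for all $n\ge2$,
\[
 R_n\ge\frac{(\Gamma_n-B)^2}{4n(1+\log n)^2}.
\]
\end{theorem}

The term $B$ cannot be dropped, since constant functions are learnt exactly from one input. Eliminating $\Gamma_n$ from the two theorems gives a statement free of any complexity measure.

\begin{corollary}[Price of uniformity]\label{cor:price}
Under Condition~\ref{cond}, for all $n\ge2$,
\[
 R_n\le U_n\le C(\log n)^{10}\bigl(R_n+B^2/n\bigr).
\]
\end{corollary}

In computer experiments, $P$ is usually known. At polynomial rates the logarithms then disappear.

\begin{theorem}[Exact polynomial rates]\label{thm:poly}
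Suppose Condition~\ref{cond} holds and let $0<a<1$. As $n\to\infty$, the following are equivalent:
\[
 \text{(i) } R_n=\Oh(n^{-a});\qquad
 \text{(ii) } \Gamma_n^2=\Oh(n^{1-a});\qquad
 \text{(iii) } U_n^*=\Oh(n^{-a}).
\]
\end{theorem}

The singletons of Section~\ref{sec:setup} show that Theorem~\ref{thm:poly} fails at $a=1$ and that Corollary~\ref{cor:price} needs at least one logarithm. We do not claim that our logarithmic exponents are optimal. The results are statistical: the construction involves an optimization over $\Fc$, whose computational cost we do not study.

\section{Construction and sketch of proof of Theorem~\ref{thm:upper}}\label{sec:sketch}

Two lemmas are needed; both are proved in Appendix~\ref{app:lemmas}. The first compares two blocks of inputs by the classical double-sample argument.

\begin{lemma}\label{lem:swap}
Let $0<\eta,\delta_0<1$ and $\Lambda=18\eta^{-1}\log(2m/\delta_0)$. Take $m$ pairs of vectors of norm at most one. Using independent fair coins, make one vector of each pair a row of a matrix $Y$ and the other a row of $Y'$. With probability at least $1-\delta_0$,
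\begin{equation}\label{eq:swap}
 (Y')^\T Y'\preceq(1+\eta)Y^\T Y+\Lambda I .
\end{equation}
\end{lemma}

The second is an equivalence theorem of the kind used in optimal design \citep{kiefer}. It replaces an ellipsoid containing given vectors by one that is generated by these vectors. For $(r_f)_{f\in\Fc}$ in $\reals^m$, for $\theta>0$ and for a finitely supported $\omega:\Fc\to[0,\infty)$, put
\[
 |\omega|_1=\sum_g\omega_g,\qquad \Sigma=\sum_g\omega_gr_gr_g^\T,\qquad E=(\theta^2I+\Sigma)^{1/2}.
\]

\begin{lemma}\label{lem:design}
Let $\theta,t>0$ and $0<\eta<1/2$. Suppose there is a matrix $M\succeq0$ with
\begin{equation}\label{eq:inv}
 \tr M\le t\qquad\text{and}\qquad\forall f\in\Fc,\quad r_fr_f^\T\preceq(1-2\eta)(\theta I+M).
\end{equation}
Then there is a finitely supported $\omega$ with rational values such that
\begin{equation}\label{eq:adm}
 \sup_{f\in\Fc}r_f^\T E^{-1}r_f\le1,\qquad|\omega|_1\le2t/\eta,\qquad\tr\{(E-\theta I)^2E^{-1}\}\le2t .
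\end{equation}
\end{lemma}

\paragraph{Parameters.}
For $n\le10$ the rule $\hat f=0$ suffices, so let $n\ge11$. Rescale $\Fc$ so that $\Gamma_n=1$. Put
\begin{gather*}
 T=\max(10,\lceil\log_2n\rceil),\qquad m=\lfloor n/(T+1)\rfloor,\qquad\eta=1/T,\qquad\delta_0=\delta/(4n^2),\\
 \tau=6\sqrt T,\qquad\kappa=1+T\tau,\qquad\theta_s=24T^2\Lambda\kappa^2(1+7\eta)^s,\qquad t_s=2^{1-s}m,
\end{gather*}
with $\Lambda$ as in Lemma~\ref{lem:swap}. Extract from the sample disjoint blocks $Z_1,\ldots,Z_{T+1}\in\Xc^m$.

\paragraph{Building the features.}
From the first $s$ blocks we construct a map $\psi_s:\Xc\to\reals^{sm}$ and coefficient vectors $c_{s,f}\in\reals^{sm}$. The corresponding error functions are
\[
 \eps_{s,f}=f-c_{s,f}^\T\psi_s,\qquad\text{with }\eps_{0,f}=f .
\]
To pass from $s$ to $s+1\le T$, put $r_f=\eps_{s,f}(Z_{s+1})$. In a fixed enumeration, take the first rational $\omega$ that satisfies \eqref{eq:adm} with $(\theta,t)=(\theta_s,t_s)$. Define
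\begin{equation}\label{eq:ab}
 D=E^{-1/2}(E+\theta_sI)^{-1},\qquad a_f=E^{-1/2}r_f,\qquad b(x)=D\sum_g\omega_g\,r_g\,\eps_{s,g}(x).
\end{equation}
If there is no such $\omega$, put $a_f=0$ and $b=0$. Then let
\[
 c_{s+1,f}=(c_{s,f},\,a_f),\qquad\psi_{s+1}(x)=\bigl(\psi_s(x),\,b(x)\bigr)\,\ind\{|b(x)|\le\tau\}.
\]
As in reduced basis methods \citep{binev}, the new features are combinations of current error functions, so they are defined on all of $\Xc$. Where they are too large, \emph{all} features are reset to zero. By induction,
\begin{equation}\label{eq:norms}
 |c_{s,f}|^2\le s,\qquad|\psi_s(x)|^2\le s\tau^2 .
\end{equation}

\paragraph{The least squares fit.}
Put $\varphi=\psi_T/(\tau\sqrt T)$, so that $|\varphi(x)|\le1$. Let $\Phi$ be the matrix whose rows are the values of $\varphi$ on $Z_{T+1}$. Let $\Pi$ be the spectral projector of $\Phi^\T\Phi$ for the eigenvalues that are at least $\Lambda$. The feature map is $h=\Pi\varphi$ and the rule is
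\[
 \hat\beta_f=(\Phi\Pi)^+f(Z_{T+1}),\qquad\hat f=h^\T\hat\beta_f=\varphi^\T\hat\beta_f .
\]
The black box is thus evaluated on the last block only. Since $|(\Phi\Pi)^+|\le\Lambda^{-1/2}$, we have $\sum_iw_i(x)^2\le1/\Lambda$ for all $x$. This is a leverage bound, and it holds by construction.

\paragraph{Why the errors contract.}
Let $\Ic_s$ be the event that the vectors $\eps_{s,f}(Z_{s+1})$ satisfy \eqref{eq:inv} with $(\theta,t)=(\theta_s,t_s)$. It describes the errors on a block that has not been used yet. The term $\theta_sI$ is an error that we accept, and $M$ is what remains to be learnt.

\begin{proposition}[Halving the trace]\label{prop:halve}
For $0\le s<T$, we have $\pr(\Ic_s\setminus\Ic_{s+1})\le\delta_0$.
\end{proposition}

The correction \eqref{eq:ab} removes $M$ on the block where it is computed. To follow it to the next block, the proof uses a factorization of $\Fc$ on the union of the two blocks, which the correction does not know. Two new errors appear.
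\begin{itemize}
\item The correction may have a large norm in this factorization, in which case it overfits. Its squared Frobenius norm, however, is at most $\kappa^2|\omega|_1/\theta_s$, a small fraction of $t_s$.
\item At reset points the error is $f$ itself. Each such point adds at most one to the trace, and their number is a small fraction of $t_s$ as well.
\end{itemize}
After $T$ rounds the trace is at most one, while $\theta_T\le\mathrm e^7\theta_0$. A last application of Lemma~\ref{lem:swap} gives a risk of order $\theta_0/m$. The details are in Appendix~\ref{app:upper}.

\section{Rates for VC classes and their convex hulls}\label{sec:vc}

\subsection{Uniform risk bounds}

As in \citet{pps}, call $\Fc$ a VC class with parameters $(v,A)$ and envelope $F$ if, for every distribution $Q$ and every $0<u<1$, it is covered by at most $(A/u)^v$ balls of radius $u\|F\|_{L^2(Q)}$ in $L^2(Q)$.

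\begin{corollary}[VC classes of functions]\label{cor:vc}
Let $\Fc$ satisfy Condition~\ref{cond} and be VC with parameters $(v,A)$ and a bounded envelope. If $v>2$, then
\[
 U_n^*=\Oh(n^{-2/v})\qquad\text{and}\qquad U_n=\Oh\bigl(n^{-2/v}(\log n)^8\bigr),\qquad n\to\infty .
\]
If $v\le2$, then $U_n=\Oh((\log n)^{10}/n)$.
\end{corollary}

For classes of sets, the rate of each individual class can be read off from its combinatorial discrepancy,
\[
 \disc_n=\max_{k\le n}\ \sup_{z\in\Xc^k}\ \min_{\sigma\in\{-1,1\}^k}\ \sup_{f\in\Fc}|\sigma^\T f(z)| .
\]

\begin{corollary}[VC classes of sets]\label{cor:disc}
Let $\Fc$ satisfy Condition~\ref{cond} and consist of the indicators of a class of sets of finite VC dimension. There are constants $c_1,c_2>0$, depending only on that dimension, such that for $n\ge2$,
\[
 c_1\frac{\disc_n^2}{n(\log n)^3}-\frac1n\le R_n\le U_n\le c_2\frac{\disc_n^2}{n}(\log n)^{10}.
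\]
\end{corollary}

Both corollaries are proved in Appendix~\ref{app:vc}.

\subsection{Examples}

\paragraph{Half-spaces.}
The half-spaces of $\reals^p$ with rational coefficients, $p\ge2$, have $v=2p$ by the packing lemma (\citealp{haussler}; \citealp[Chapter~5]{matousek}). Their Kolmogorov $n$-width in $L^2$ of the unit ball is at least of order $n^{-1/(2p)}$ \citep{sx}. Given the inputs, a linear rule takes its values in a space of dimension at most $n$. Hence $U_n^*$ is exactly of order $n^{-1/p}$, and the exponent in Corollary~\ref{cor:vc} is sharp. In contrast, returning any half-space that agrees with the data gives a worst-case risk of order $(\log n)/n$ \citep{behw}. Sharing the weights can thus cost a power of $n$, although sharing the sample costs only logarithms.

\paragraph{Distribution functions.}
Consider the orthants $\{x\in\reals^p:x\ge t\}$ with rational $t$. Given $n$ points, replace coordinates by ranks and put $k=(1+\lceil\log_2n\rceil)^p$. Each point lies in at most $k$ dyadic boxes, and each orthant is a disjoint union of at most $k$ of them. Thus $\Gamma_n\le k$. Every distribution function is a pointwise limit of convex combinations of these indicators. One least squares rule therefore learns all distribution functions on $\reals^p$ with worst-case risk $\Oh((\log n)^{2p+8}/n)$, under every design. This family is not a VC class.

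\appendix

\section{Auxiliary lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:swap}]
Restricting to the span of the vectors, we may assume that the dimension is at most $2m$. Put $S=Y^\T Y$, $S'=(Y')^\T Y'$, $u=\eta/3$ and $\lambda=4u^{-2}\log(2m/\delta_0)$. The matrix $W=S+S'+\lambda I$ does not depend on the coins. Let $x_i,x_i'$ be the vectors of the $i$th pair multiplied by $W^{-1/2}$. Their squared norms are at most $1/\lambda$. For $A_i=x_i'(x_i')^\T-x_ix_i^\T$, we therefore have
\[
 \sum_iA_i^2\preceq\frac2\lambda\sum_i\bigl\{x_i'(x_i')^\T+x_ix_i^\T\bigr\}\preceq\frac2\lambda I .
\]
The matrix $W^{-1/2}(S'-S)W^{-1/2}$ is the sum of the $A_i$ with independent random signs. By Theorem~\ref{thm:cited}(a), we have $S'-S\preceq uW$ except with probability $2m\exp(-u^2\lambda/4)=\delta_0$. Rearranging gives \eqref{eq:swap}, because $(1+u)/(1-u)\le1+\eta$ and $u\lambda/(1-u)\le\Lambda$.
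\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:design}]
By \eqref{eq:inv}, the closure $\mathscr R$ of $\{r_f\}$ is compact. For now, let $\omega$ range over the finitely supported measures on $\mathscr R$, and put
\[
 J(\omega)=2\tr(E-\theta I)-(1-\eta)|\omega|_1 .
\]
Let $E_0=\theta I+M$. Then \eqref{eq:inv} gives $r^\T E_0^{-1}r\le1-2\eta$ on $\mathscr R$. Expanding $\tr\{(E-E_0)E_0^{-1}(E-E_0)\}\ge0$, we get
\[
 2\tr E\le\tr E_0+\theta^2\tr E_0^{-1}+\tr(E_0^{-1}\Sigma)\le2m\theta+t+(1-2\eta)|\omega|_1 .
\]
Thus $J(\omega)\le t-\eta|\omega|_1$, while $J(0)=0$. The pairs $(\Sigma,|\omega|_1)$ with $|\omega|_1\le t/\eta$ form a compact set. Hence $J$ has a maximizer, and this maximizer satisfies $|\omega|_1\le t/\eta$.

At the maximizer, the derivative in the direction of a point mass at $r\in\mathscr R$ is nonpositive, that is, $r^\T E^{-1}r\le1-\eta$. The derivative along the ray through $\omega$ vanishes, that is, $(1-\eta)|\omega|_1=\tr(E^{-1}\Sigma)=\tr(E-\theta^2E^{-1})$. Substituting this into $J$ yields
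\[
 \tr\{(E-\theta I)^2E^{-1}\}=J(\omega)\le t .
\]
So the three inequalities in \eqref{eq:adm} hold strictly. Their left-hand sides are continuous in the atoms and masses of $\omega$. We can therefore move the atoms to points $r_g$ and make the masses rational.
\end{proof}

\section{Proof of Proposition~\ref{prop:halve} and Theorem~\ref{thm:upper}}\label{app:upper}

Condition \eqref{eq:inv} says that the minimum over $M$ of $\sup_fr_f^\T(\theta I+M)^{-1}r_f$ is at most $1-2\eta$. This function of $M$ is continuous, so its minimum is an infimum over a countable set. The events $\Ic_s$ are thus measurable. Steps~1--4 prove Proposition~\ref{prop:halve}. In these steps we write $Z=Z_{s+1}$, $Z'=Z_{s+2}$, $\theta=\theta_s$ and $t=t_s$.

\paragraph{Step 1: a factorization on two blocks.}
Fix $Z_1,\ldots,Z_s$ and the $2m$ points of $(Z,Z')$. Since $\Gamma_{2m}\le\Gamma_n=1$, we can write $f(x)=(\alpha_f^0)^\T y^0_x$ at these points, with all vectors of norm at most one. Put
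\[
 y_x=\kappa^{-1/2}\bigl(y_x^0,\ \tau^{-1/2}\psi_s(x)\bigr),\qquad
 \alpha_f=\kappa^{1/2}\bigl(\alpha_f^0,\ -\tau^{1/2}c_{s,f}\bigr).
\]
Then $\eps_{s,f}(x)=\alpha_f^\T y_x$, and \eqref{eq:norms} gives $|y_x|\le1$ and $|\alpha_f|\le\kappa$. Let $Y$ and $Y'$ have the rows $y_x^\T$ for $x$ in $Z$ and $Z'$, respectively.

Consider the $2^m$ configurations obtained by exchanging or not the $i$th points of $Z$ and $Z'$, for each $i$. The same vectors serve for all of them. By Lemma~\ref{lem:swap}, inequality \eqref{eq:swap} fails for at most a fraction $\delta_0$ of these configurations. Exchanges preserve the law of the sample. It therefore suffices to show that \eqref{eq:swap} and $\Ic_s$ together imply $\Ic_{s+1}$. Note that this argument does not require a measurable choice of the factorization.

\paragraph{Step 2: the correction on $Z$.}
Assume \eqref{eq:swap} and $\Ic_s$. By Lemma~\ref{lem:design}, the construction finds an $\omega$ satisfying \eqref{eq:adm}. At the $2m$ points we have $b(x)=Gy_x$, where
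\[
 G=D\sum_g\omega_gr_g\alpha_g^\T .
\]
This is the product of the matrix with columns $\omega_g^{1/2}Dr_g$ and the matrix with rows $\omega_g^{1/2}\alpha_g^\T$. As $\Sigma=(E-\theta I)(E+\theta I)$ and $E\succeq\theta I$, we have $D\Sigma D\preceq E^{-1}\preceq\theta^{-1}I$. Hence
\begin{equation}\label{eq:G}
 \Lambda|G|_F^2\le\Lambda\,|D\Sigma D|\sum_g\omega_g|\alpha_g|^2\le\frac{2t\Lambda\kappa^2}{\eta\theta}\le\frac{\eta t}{12}.
\end{equation}
Since $Y\alpha_g=r_g$, we also have $YG^\T=\Sigma D=(E-\theta I)E^{-1/2}$. It follows that $Y(\alpha_f-G^\T a_f)=\theta E^{-1}r_f$, and \eqref{eq:adm} gives
\begin{equation}\label{eq:insample}
 |YG^\T|_F^2\le2t,\qquad|Y(\alpha_f-G^\T a_f)|^2\le\theta\,r_f^\T E^{-1}r_f\le\theta .
\end{equation}

\paragraph{Step 3: the correction on $Z'$.}
By \eqref{eq:swap}, there is a matrix $O$ with $|O|\le1$ such that
\[
 Y'=O\begin{pmatrix}\sqrt{1+\eta}\;Y\\ \sqrt\Lambda\;I\end{pmatrix}.
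\]
Before the reset, the new errors on $Z'$ are therefore $Y'(\alpha_f-G^\T a_f)=u_f-Ha_f$, with
\[
 u_f=O\begin{pmatrix}\sqrt{1+\eta}\;Y(\alpha_f-G^\T a_f)\\ \sqrt\Lambda\;\alpha_f\end{pmatrix},\qquad
 H=O\begin{pmatrix}0\\ \sqrt\Lambda\;G^\T\end{pmatrix}.
\]
By \eqref{eq:G} and \eqref{eq:insample},
\[
 |u_f|^2\le(1+\eta)\theta+\Lambda\kappa^2\le(1+2\eta)\theta,\qquad|H|_F^2\le\eta t/12 .
\]
The same bounds and \eqref{eq:swap} show that the sum of $|b(x)|^2$ over $Z'$ is
\[
 |Y'G^\T|_F^2\le(1+\eta)|YG^\T|_F^2+\Lambda|G|_F^2\le3t .
\]
Let $N$ be the diagonal projector onto the coordinates of $Z'$ at which $|b(x)|>\tau$. Then $\tr N\le3t/\tau^2=\eta t/12$.

\paragraph{Step 4: the new ellipsoid.}
At reset points the error equals $f$. Thus
\[
 r_f':=\eps_{s+1,f}(Z')=(I-N)u_f+v_f,\qquad v_f=Nf(Z')-(I-N)Ha_f .
\]
Let $K$ be as in \eqref{eq:K} for $Z'$, with $\gamma=1$. Since $|a_f|\le1$,
\[
 v_fv_f^\T\preceq M':=2NKN+2(I-N)HH^\T(I-N),\qquad\tr M'\le\eta t/3 .
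\]
The inequality $(u+v)(u+v)^\T\preceq(1+\eta)uu^\T+(1+\eta^{-1})vv^\T$ then gives
\[
 r_f'(r_f')^\T\preceq(1+\eta)(1+2\eta)\theta I+(1+\eta^{-1})M' .
\]
As $\eta\le1/10$, we have $(1+\eta)(1+2\eta)\le(1-2\eta)(1+7\eta)$ and $(1+\eta)/3\le(1-2\eta)/2$. Hence $\Ic_{s+1}$ holds, with $M=(1+\eta^{-1})M'/(1-2\eta)$. This proves Proposition~\ref{prop:halve}.

\paragraph{Step 5: the least squares fit.}
The event $\Ic_0$ always holds: take $M=2K$, with $K$ from \eqref{eq:K}. Thus $\pr(\Ic_T)\ge1-T\delta_0$. Now write $Z=Z_{T+1}$, $r_f=\eps_{T,f}(Z)$ and $c_f=\tau\sqrt T\,c_{T,f}$. Then $f(Z)=\Phi c_f+r_f$ and $|c_f|\le\kappa$. On $\Ic_T$ we have $|r_f|^2\le\theta_T+t_T\le2\theta_T$.

By the definition of $\Pi$, we have $(\Phi\Pi)^+\Phi=\Pi$ and $|\Phi(I-\Pi)|\le\sqrt\Lambda$. In particular, $\hat\beta_f=\Pi c_f+(\Phi\Pi)^+r_f$. On $\Ic_T$, for all $f$,
\begin{equation}\label{eq:ols}
\begin{aligned}
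 |f(Z)-\Phi\hat\beta_f|&\le|f(Z)-\Phi\Pi c_f|\le|r_f|+\sqrt\Lambda\,\kappa\le3\sqrt{\theta_T},\\
 \sqrt\Lambda\,|\hat\beta_f|&\le\sqrt\Lambda\,\kappa+|r_f|\le3\sqrt{\theta_T}.
\end{aligned}
\end{equation}

\paragraph{Step 6: from a fresh block to $P$.}
Let $Z'$ be an independent block of $m$ points from $P$, and put $\xi=\sup_f|f(Z')-\hat f(Z')|^2$. Factorize $\Fc$ on $(Z,Z')$ as in Step~1. At these points, $f(x)-\hat f(x)$ is the inner product of $\sqrt2\,(\alpha_f^0,-\hat\beta_f)$ and $(y_x^0,\varphi(x))/\sqrt2$. The latter vectors have norm at most one, and $\varphi$ depends only on the first $T$ blocks. So the exchange argument of Step~1 applies to them. If \eqref{eq:swap} and $\Ic_T$ hold, then \eqref{eq:ols} yields
\[
 \xi\le9(1+\eta)\theta_T+2\Lambda+18\theta_T\le30\theta_T .
\]
Hence $\pr(\xi>30\theta_T)\le(T+1)\delta_0$.

We always have $|f|\le1$ and $|\hat f|\le|f(Z)|\le\sqrt m$, so that $\xi\le4m^2$. Writing $X=(X_1,\ldots,X_n)$, we obtain
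\[
 \sup_fL_f\le\frac1m\expec[\xi\mid X]\le\frac{30\theta_T}m+4m\,\pr(\xi>30\theta_T\mid X).
\]
The last term has expectation at most $4n\delta_0=\delta/n$. By Markov's inequality, it exceeds $1/n$ with probability at most $\delta$. Finally, $\theta_T\le\mathrm e^7\theta_0\le CT^6\log(n/\delta)$ and $m\ge n/(2T+2)$. Undoing the normalization $\Gamma_n=1$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:lower} and Corollary~\ref{cor:price}}\label{app:lower}

Let $\pi$ be a finitely supported distribution on $\Fc$, and let $\mu=\sum_i\mu_i\delta_{z_i}$ be a distribution on at most $n$ points. Let $s_1\ge s_2\ge\cdots$ be the singular values of the matrix $(\pi_f^{1/2}f(z_i)\mu_i^{1/2})_{f,i}$, completed by zeros. Then $\sum_js_j^2\le B^2$. By Theorem~\ref{thm:cited}(b),
\begin{equation}\label{eq:dual}
 \Gamma_n=\sup_{\pi,\mu}\sum_{j=1}^ns_j .
\end{equation}
By the Eckart--Young theorem, every space $V$ of functions of dimension at most $k$ satisfies
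\begin{equation}\label{eq:EY}
 \sum_f\pi_f\inf_{g\in V}\|f-g\|_{L^2(\mu)}^2\ge\sum_{j>k}s_j^2 .
\end{equation}

Let $k\in\{1,\ldots,n-1\}$ maximize $ks_{k+1}$, so that
\[
 \sum_{j=1}^ns_j\le B+(1+\log n)\,ks_{k+1}.
\]
Put $p=k/(2n)$ and $P=p\mu+(1-p)\delta_{z_1}$. A sample from $P$ consists of a binomial number $\nu$ of draws from $\mu$, with $\expec[\nu]=k/2$, and of copies of $z_1$. Given the sample, the estimates of any linear rule lie in a space of dimension at most $\nu+1$. Since $P\ge p\mu$, inequality \eqref{eq:EY} gives
\[
 \sum_f\pi_f\expec[L_f]\ge p\expec\Bigl[\sum_{j>\nu+1}s_j^2\Bigr]\ge p\,s_{k+1}^2\expec[k-\nu]=\frac{(ks_{k+1})^2}{4n}.
\]
Thus $ks_{k+1}\le2\sqrt{nR_n}$, and \eqref{eq:dual} yields
\[
 \Gamma_n\le B+2(1+\log n)\sqrt{nR_n}.
\]
This is Theorem~\ref{thm:lower}. Inserting the last inequality into Theorem~\ref{thm:upper} gives Corollary~\ref{cor:price}. \qed

\section{Proof of Theorem~\ref{thm:poly}}

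Clearly (iii) implies (i). Next, apply \eqref{eq:EY} to a sample of size $k$ from $\mu$. This gives $ks_{2k}^2\le\sum_{j>k}s_j^2\le R_k$. By \eqref{eq:dual}, we get $\Gamma_n\le B+2\sum_{k\le n}\sqrt{R_k/k}$, so (i) implies (ii). It remains to prove (iii), assuming that $\Gamma_m^2\le Am^{1-a}$ for all $m\ge1$.

\paragraph{Step 1: domination on half of the points.}
The following lemma replaces Lemma~\ref{lem:swap}. Its proof follows the idea of the factorization theorem of \citet{nikishin}.

\begin{lemma}\label{lem:half}
There is a universal $c_0>0$ with the following property. Let $V\subset\reals^m$ be a subspace of dimension $k$, where $1\le k\le c_0pm$. Let $S$ contain each index independently with probability $p$. With probability at least $1/2$, there is a set $H$ of at least $m/2$ indices such that
\[
 \forall g\in V,\qquad\sum_{i\in H}g_i^2\le\frac{1000}p\sum_{i\in S}g_i^2 .
\]
\end{lemma}

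\begin{proof}
The sets $Q=\{i:|g_i|>1\}$, for $g\in V$, are unions of two half-spaces in dimension $k$. They form a class of VC dimension at most $Ck$. Symmetrization, followed by Theorem~\ref{thm:cited}(c) conditionally on $S$, gives
\[
 \expec\max_Q\bigl||S\cap Q|-p|Q|\bigr|\le C\sqrt{kpm}.
\]
If $c_0$ is small, the maximum is at most $pm/16$ with probability at least $1/2$. Fix such an $S$. If $g\in V$ has at least $m/8$ coordinates exceeding $u>0$ in absolute value, then $\sum_{i\in S}g_i^2\ge u^2pm/16$.

Let $g$ be a centred Gaussian vector in $V$ with covariance matrix $\Omega$. Let $\sigma^2$ be the $\lceil m/4\rceil$th largest diagonal entry of $\Omega$. If $\sigma>0$, each of the $\lceil m/4\rceil$ coordinates of largest variance satisfies $|g_i|\le\sigma/4$ with probability at most $1/5$. So with probability at least $3/5$, at least half of them exceed $\sigma/4$. Taking expectations gives $\sum_{i\in S}\Omega_{ii}\ge\sigma^2pm/500$, which is also true if $\sigma=0$. The vector $\rho_i=\ind\{\Omega_{ii}\le\sigma^2\}$ thus satisfies $\sum_i\rho_i\ge3m/4$ and
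\[
 \sum_i\rho_i\Omega_{ii}-\frac{500}p\sum_{i\in S}\Omega_{ii}\le0 .
\]
Apply the minimax theorem, with $\rho\in[0,1]^m$ subject to $\sum_i\rho_i\ge3m/4$ and with $\Omega$ of trace one. It gives a single $\rho$ for which the last display holds for all $\Omega$, and in particular for $\Omega=gg^\T$ with $g\in V$. Take $H=\{i:\rho_i\ge1/2\}$.
\end{proof}

\paragraph{Step 2: prediction on a fixed set.}
Fix $z\in\Xc^n$. Give the indices independent labels $J_i$, with $\pr(J_i=0)=1/2$ and $\pr(J_i=j)=1/\{2j(j+1)\}$ for $j\ge1$. We predict $f(z)$ linearly from its coordinates with nonzero labels, in stages $j=1,2,\ldots$

At the start of stage $j$ there are $m_j$ active indices, none of which has a label in $\{1,\ldots,j-1\}$. Initially all indices are active. Given the past, each active index has label $j$ independently, with a probability $p_j\ge1/\{2j(j+1)\}$. Let $S$ be the set of those that do.

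If $c_0p_jm_j<1$, predict zero at all active indices and stop. The squared error is at most $m_jB^2\le Am_j^{1-a}/(c_0p_j)$.

Otherwise, let $k=\lfloor c_0p_jm_j\rfloor$. Take $K$ from \eqref{eq:K} for the active points, and let $V$ be spanned by its $k$ leading eigenvectors. The other eigenvalues are at most $m_j/(k+1)$. So on the active points, every response is within squared distance $Am_j^{1-a}/(c_0p_j)$ of its projection $g_f$ onto $V$. Let $\hat g_f\in V$ be the least squares fit of minimal norm to $f$ on $S$. On $S$, the norm of $\hat g_f-g_f$ is at most that of $f-g_f$. If the set $H$ of Lemma~\ref{lem:half} exists, predict $\hat g_f$ on $H\setminus S$ and deactivate $H$. The squared error on these indices is at most
\[
 2\Bigl(1+\frac{1000}{p_j}\Bigr)\frac{Am_j^{1-a}}{c_0p_j}\le CAj^4m_j^{1-a}.
\]
Whether or not $H$ exists, copy the observed values on $S$ and deactivate $S$.

The process stops because $p_j\to0$. Lemma~\ref{lem:half} gives $\expec[m_j]\le(3/4)^{j-1}n$. We have built an $n\times n$ matrix $W$ whose columns with label zero vanish. By Jensen's inequality,
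\begin{equation}\label{eq:trans}
 \expec\Bigl[\sup_f|f(z)-Wf(z)|^2\Bigr]\le CA\sum_{j\ge1}j^4\{(3/4)^{j-1}n\}^{1-a}\le C_aAn^{1-a},
\end{equation}
where $C_a$ depends only on $a$. By Lemma~\ref{lem:half} and since $1/p_j\le c_0n$ whenever a fit is made, the entries of $W$ are bounded by $C\sqrt n$.

To make $W$ measurable in $z$, consider the rational matrices with the same zero columns and the same bound on the entries. Replace $W$ by the first one whose worst-case squared error is within $A$ of the infimum. This preserves \eqref{eq:trans}, with a larger $C_a$.

\paragraph{Step 3: averaging over auxiliary inputs.}
Let $X_1',\ldots,X_n'$ be a further independent sample from $P$, and draw the labels independently of both samples. Put $\tilde X_i=X_i'$ if $J_i=0$ and $\tilde X_i=X_i$ otherwise. Then $\tilde X$ is independent of the labels. Apply Step~2 with $z=\tilde X$ and define
\[
 \hat f(x)=\frac1n\sum_{i=1}^n\expec\bigl[(Wf(\tilde X))_i\bigm|X,\ J_i=0,\ X_i'=x\bigr].
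\]
The columns of $W$ with label zero vanish, so this is a linear rule. Its weights depend on $P$. By Jensen's inequality and $\pr(J_i=0)=1/2$,
\[
 L_f\le\frac2n\expec\bigl[\,|f(\tilde X)-Wf(\tilde X)|^2\bigm|X\bigr].
\]
Taking the supremum over $f$ and using \eqref{eq:trans} gives $U_n^*\le2C_aAn^{-a}$. \qed

\section{Proof of Corollaries~\ref{cor:vc} and~\ref{cor:disc}}\label{app:vc}

For Corollary~\ref{cor:vc}, use the notation of Appendix~\ref{app:lower} and put $u=Ak^{-1/v}$. If $u<1$, apply \eqref{eq:EY} to the span of the centres of a cover by at most $k$ balls. Otherwise apply it to $V=\{0\}$. In both cases $ks_{2k}^2\le u^2\|F\|_\infty^2$. By \eqref{eq:dual},
\[
 \Gamma_n\le B+2A\|F\|_\infty\sum_{k\le n}k^{-1/2-1/v}.
\]
This is $\Oh(n^{1/2-1/v})$ for $v>2$ and $\Oh(\log n)$ for $v\le2$. Theorems~\ref{thm:upper} and~\ref{thm:poly} now apply.

For Corollary~\ref{cor:disc}, a class of VC dimension $k$ has at most $(n+1)^k$ traces on $n$ points, by Sauer's lemma. Theorem~\ref{thm:cited}(d) thus gives $\Gamma_n\le C_k\disc_n\log n$ and $\disc_n\le C_k\Gamma_n\sqrt{\log n}$. Insert these bounds into Theorems~\ref{thm:upper} and~\ref{thm:lower}, using $(\Gamma_n-1)^2\ge\Gamma_n^2/2-1$. \qed

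\section{Results quoted from the literature}

For a finite matrix $A$, let $\gamma_2(A)$ be the norm of Definition~\ref{def:gamma}, with the rows in the role of the responses.

\begin{theorem}\label{thm:cited}
Let $\sigma_1,\sigma_2,\ldots$ be independent uniform signs.
\begin{enumerate}[(a)]
\item \citep[Theorem~4.1]{tropp} If $A_i$ are symmetric $d\times d$ matrices with $\sum_iA_i^2\preceq vI$, then $\pr\{\lambda_{\max}(\sum_i\sigma_iA_i)\ge u\}\le d\exp\{-u^2/(2v)\}$ for all $u>0$.
\item \citep{lss} The norm $\gamma_2(A)$ is the maximum, over probability vectors $\pi$ and $\mu$, of the sum of the singular values of $(\pi_i^{1/2}A_{ij}\mu_j^{1/2})_{i,j}$.
\item \citep[Section~8.3]{vershynin} If $Q$ ranges over a class of subsets of a finite set $S$ of VC dimension at most $k$, where $k\ge1$, then $\expec\max_Q|\sum_{i\in Q}\sigma_i|\le C\sqrt{k|S|}$.
\item \citep{mnt} Let $A$ have at most $N\ge2$ rows. Let $\operatorname{herdisc}A$ be the maximum, over column submatrices $A'$, of the minimum of $\|A'x\|_\infty$ over sign vectors $x$. Then
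\[
 \gamma_2(A)/(C\log N)\le\operatorname{herdisc}A\le C\gamma_2(A)\sqrt{\log N}.
\]
\end{enumerate}
\end{theorem}

\begin{thebibliography}{99}

\bibitem[Ben-David et~al.(2002)]{bes}
Ben-David, S., N.~Eiron, and H.~U. Simon (2002). Limitations of learning via embeddings in Euclidean half spaces. \emph{J. Mach. Learn. Res.}~3.

\bibitem[Binev et~al.(2011)]{binev}
Binev, P., A.~Cohen, W.~Dahmen, R.~DeVore, G.~Petrova, and P.~Wojtaszczyk (2011). Convergence rates for greedy algorithms in reduced basis methods. \emph{SIAM J. Math. Anal.}~43.

\bibitem[Blumer et~al.(1989)]{behw}
Blumer, A., A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth (1989). Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM}~36.

\bibitem[Dolbeault et~al.(2023)]{dku}
Dolbeault, M., D.~Krieg, and M.~Ullrich (2023). A sharp upper bound for sampling numbers in $L_2$. \emph{Appl. Comput. Harmon. Anal.}~63.

\bibitem[Haussler(1995)]{haussler}
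Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory Ser.~A}~69.

\bibitem[Hazan et~al.(2012)]{hks}
Hazan, E., S.~Kale, and S.~Shalev-Shwartz (2012). Near-optimal algorithms for online matrix prediction. \emph{Conference on Learning Theory}.

\bibitem[Hinrichs et~al.(2008)]{hnv}
Hinrichs, A., E.~Novak, and J.~Vyb\'iral (2008). Linear information versus function evaluations for $L_2$-approximation. \emph{J. Approx. Theory}~153.

\bibitem[Kamath et~al.(2020)]{kms}
Kamath, P., O.~Montasser, and N.~Srebro (2020). Approximate is good enough: probabilistic variants of dimensional and margin complexity. \emph{Conference on Learning Theory}.

\bibitem[Kiefer(1974)]{kiefer}
Kiefer, J. (1974). General equivalence theory for optimum designs (approximate theory). \emph{Ann. Statist.}~2.

\bibitem[Krieg and Ullrich(2021)]{ku}
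Krieg, D. and M.~Ullrich (2021). Function values are enough for $L_2$-approximation: Part~II. \emph{J. Complexity}~66.

\bibitem[Lee et~al.(2008)]{lss}
Lee, T., A.~Shraibman, and R.~\v{S}palek (2008). A direct product theorem for discrepancy. \emph{IEEE Conference on Computational Complexity}.

\bibitem[Linial et~al.(2007)]{lmss}
Linial, N., S.~Mendelson, G.~Schechtman, and A.~Shraibman (2007). Complexity measures of sign matrices. \emph{Combinatorica}~27.

\bibitem[Matou\v{s}ek(1999)]{matousek}
Matou\v{s}ek, J. (1999). \emph{Geometric Discrepancy}. Springer.

\bibitem[Matou\v{s}ek et~al.(2020)]{mnt}
Matou\v{s}ek, J., A.~Nikolov, and K.~Talwar (2020). Factorization norms and hereditary discrepancy. \emph{Int. Math. Res. Not.}

\bibitem[Nikishin(1970)]{nikishin}
Nikishin, E.~M. (1970). Resonance theorems and superlinear operators. \emph{Russian Math. Surveys}~25.

\bibitem[Nikolov et~al.(n.d.)]{ntu}
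Nikolov, A., H.~Tang, and J.~Ullman. Online matrix factorization, online private query release, and online discrepancy minimization. Preprint.

\bibitem[Plassier et~al.(2020)]{pps}
Plassier, V., F.~Portier, and J.~Segers (2020). Risk bounds when learning infinitely many response functions by ordinary linear regression. arXiv preprint, June 2020.

\bibitem[Siegel and Xu(2024)]{sx}
Siegel, J.~W. and J.~Xu (2024). Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. \emph{Found. Comput. Math.}~24.

\bibitem[Sonnleitner and Ullrich(2023)]{su}
Sonnleitner, M. and M.~Ullrich (2023). On the power of iid information for linear approximation. arXiv:2310.12740.

\bibitem[Srebro and Shraibman(2005)]{ss}
Srebro, N. and A.~Shraibman (2005). Rank, trace-norm and max-norm. \emph{Conference on Learning Theory}.

\bibitem[Temlyakov(2021)]{temlyakov}
Temlyakov, V. (2021). On optimal recovery in $L_2$. \emph{J. Complexity}~65.

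\bibitem[Tropp(2012)]{tropp}
Tropp, J.~A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}~12.

\bibitem[Vershynin(2018)]{vershynin}
Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\end{thebibliography}

\end{document}
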